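# How Many Nodes Must Be Sampled to Estimate the Epidemic Threshold of a Chung–Lu Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal of the spectral radius of a contact network is a standard measure of its epidemic threshold. Dasgupta and Sengupta showed that, under the Chung–Lu model, it can be estimated from the degrees seen along a random walk. We determine how far this result can be improved. Let $\rho$ be the ratio of the second to the first moment of the expected degrees. Suppose that every expected degree is $\omega(\log n)$ and at most $c\rho^2$, where $n^{-o(1)}\le c\le1$. Their hypothesis is $c=1/\log^2n$.

If a query returns a degree and one random neighbor, the worst-case threshold for consistent estimation is $(cn)^{1/3}$ queries, so their method is optimal for the data it uses. If a query returns a neighbor list, the threshold is $(c^3n^2)^{1/7}$. Above it a new crawler is consistent, and below it no algorithm reliably comes within a factor $n^{1/15}$. For every fixed $c>1$, consistency requires $n^{1-o(1)}$ queries. We also find the spectral radius in the range left open by Chung, Lu and Vu. At $c=1$, the moment estimator can be wrong by a factor equal to the golden ratio.

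## 1 Introduction

Whether an infection spreads depends both on the pathogen and on the pattern of contacts in the population. In the mean-field analysis of an epidemic on a network, the second factor enters through one number, the spectral radius $\lambda(A)$ of the adjacency matrix. Contact data are costly to collect, so one would like to learn this number by interviewing few people.

Dasgupta and Sengupta (2020), henceforth DS, studied this problem under the Chung–Lu model. They showed that $T_1=\sum_i d_i^2/\sum_i d_i$ approximates $\lambda(A)$, and that the average degree $T_2$ along a random walk approximates $T_1$. For fixed accuracy their walk takes $O(\log n+d_{\max}/T_1)$ steps. They did not give a lower bound.

Their analysis rests on a theorem of Chung, Lu and Vu (2003). In the notation of Table 1, it gives $\lambda(A)\sim\rho$ when $\rho>\sqrt{\delta_{\max}}\log n$. A companion theorem gives $\lambda(A)\sim\sqrt{\delta_{\max}}$ when $\sqrt{\delta_{\max}}>\rho\log^2n$. Castellano and Pastor-Satorras (2017) observed that 102 of their 109 real networks lie between these two ranges. Nadakuditi and Newman (2013) computed the spectrum by free probability and resolvent arguments in a large-degree limit. Rigorous work includes a central limit theorem for comparable degrees (Dionigi et al., 2022) and an analysis of the eigenvalues created by large degrees (Buc-d'Alché and Knowles, 2026).

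A separate literature studies the query complexity of graph parameters. It includes crawlers for network size and average degree (Katzir et al., 2011; Dasgupta et al., 2014), lower bounds for crawlers (Chierichetti and Haddadan, 2018; Ben-Hamou et al., 2018), and estimators of degree moments (Eden et al., 2016; Fan and Shin, 2026). Closest in spirit is the work of Beretta et al. (2025). Given random nodes and edges, they show that neighbor lists reduce the cost of estimating the average degree from about $n^{1/3}$ to about $n^{1/5}$. The lower bounds in this literature concern other parameters on worst-case graphs. They do not constrain an estimator of $\lambda(A)$ that is promised a Chung–Lu input.

We prove matching upper and lower bounds for that problem. Assume that the expected degrees are $\omega(\log n)$ and at most $c\rho^2$. Consistent estimation then has the following worst-case query thresholds.

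| Degree cap | Degree and one random neighbor | Neighbor list |
|---|---|---|
| $c=1/\log^2n$, as in DS | $n^{1/3}/\log^{2/3}n$ | $n^{2/7}/\log^{6/7}n$ |
| $n^{-o(1)}\le c\le1$ | $(cn)^{1/3}$ | $(c^3n^2)^{1/7}$ |
| fixed $c>1$ | at least $n^{1-o(1)}$ | $n^{1-o(1)}$ |

In the first two rows, any budget of larger order suffices and any budget of smaller order fails. The sample size of DS can therefore be reduced by a polynomial factor, but only with richer queries. Their degree cap can be relaxed to $\rho^2$, and no further without a nearly linear cost.

Section 2 states the problem and describes the new estimator. Section 3 contains the theorems and proofs. Section 4 gives an extremal example for $T_1$, and Section 5 discusses the scope of the results.

**Table 1: Common symbols**

| Symbol | Definition |
|---|---|
| $N(i)$, $d_i$ | neighbor set and degree of node $i$ |
| $\delta_i$ | weight (nominal expected degree) of node $i$ |
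| $\mu$, $\bar\delta$ | $\sum_i\delta_i$ and $\mu/n$ |
| $\rho$ | $\sum_i\delta_i^2/\mu$, which lies between $\bar\delta$ and $\delta_{\max}$ |
| $\pi_i$, $\nu_i$ | the probability distributions $\delta_i/\mu$ and $\delta_i^2/(\mu\rho)$ |

## 2 Epidemic thresholds and node sampling

### 2.1 The Chung–Lu model

Distinct nodes $i,j\in\{1,\dots,n\}$ are joined independently with probability $\delta_i\delta_j/\mu$. Fix a sequence $\ell=n^{o(1)}$ with $\ell/\log n\to\infty$. For $c=c_n>0$, let $\mathcal C(c)$ be the set of weight vectors satisfying

$$
\text{(A1)}\ \ \delta_{\max}^2\le\mu,\qquad
\text{(A2)}\ \ \delta_{\min}\ge\ell,\qquad
\text{(A3)}\ \ \delta_{\max}\le c\rho^2 .
$$

Condition (A1) is the usual requirement that keeps the edge probabilities at most one. Condition (A2) is the assumption DS use for rapid mixing. Condition (A3) with $c=1/\log^2n$ is their spectral assumption.

For constructing examples it is convenient to choose $v\in(0,1]^n$ and join $i,j$ with probability $v_iv_j$. This is the Chung–Lu model with

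$$
\delta_i=v_i\sum_jv_j,\qquad \rho=\sum_jv_j^2, \tag{1}
$$

and (A1) holds automatically.

### 2.2 Problem statement and heuristics

A *step query* at $x$ returns $d_x$ and a fresh uniformly random neighbor of $x$. A *list query* at $x$ returns the labels in $N(x)$. A *crawler* may query only node 1 and nodes returned by earlier queries. All algorithms know $n$, $c$ and $\ell$, and they may be adaptive and randomized. Our lower bounds for list queries also allow queries at arbitrary labels, and hence uniform node sampling.

An estimator $T$ is *consistent on* $\mathcal C(c)$ if $T/\lambda(A)\to1$ in probability along every sequence of weight vectors in $\mathcal C(c)$. Put

$$
q_{\rm step}=(cn)^{1/3},\qquad q_{\rm list}=(c^3n^2)^{1/7}.
$$

The following heuristic, for $c=1$, explains the exponents. Give $h$ hubs the value $v_i=1$. They form a clique, so $\lambda(A)\ge h-1$. Give them the largest degree permitted, about $h^2$. By (1), ordinary nodes then have degree $D\approx h^4/n$, and a fraction $1/h$ of their neighbors are hubs.

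A walk needs about $h$ steps to meet a hub. The hubs matter only if $h>D$, which allows $h$ to be as large as $n^{1/3}$.

Lists offer another route, because a hub can be recognized by appearing twice. Among $q$ lists there are about $qD/h$ hub entries, and a repeat occurs when this number reaches $\sqrt h$. This costs $n/h^{5/2}$ queries. The two costs agree at $h=n^{2/7}$.

### 2.3 Sampling based approximation

A random walk samples nodes roughly according to $\pi$, whereas common neighbors are distributed roughly according to $\nu$. Our crawler first uses common neighbors to find two nodes of very large degree. Their lists supply many further samples from $\nu$. It then recovers $\rho$ from the relation $\nu_i/\pi_i=\delta_i/\rho$. The use of collisions follows Katzir et al. (2011). The last step is an instance of bridge sampling (Bennett, 1976; Meng and Wong, 1996).

**Algorithm 1** (input: an even integer $q$).

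1. Run a simple random walk from node 1. After $t_0=\lceil\log n\rceil$ steps call its position $W_1$, and continue to $W_q$. Query the set $\mathcal W$ of all visited nodes.
2. For each $t\le q$, pick a uniform neighbor $X_t$ of $W_t$. Query the sets $S_1=\{X_t:t\le q/2\}\setminus\mathcal W$ and $S_2=\{X_t:t>q/2\}\setminus(\mathcal W\cup S_1)$. Let $U$ be the set of nodes still unqueried.
3. For $k\in U$, let $M_k=|N(k)\cap S_1|\cdot|N(k)\cap S_2|$. Unless all $M_k$ vanish, draw $q$ independent nodes with probabilities proportional to $M_k$, and query them.
4. Define a number $\hat\rho$ and a distribution $\hat\nu$ as follows.
   - *Hub branch.* Suppose two distinct queried nodes $u,u'$ have degrees at least $n^{0.55}$ and a common neighbor. Draw and query $Z_1,\dots,Z_q$, independent and uniform in $N(u)\cap N(u')$. Let $\hat\nu$ be their empirical distribution, and let $\hat\rho$ be the least $y>0$ with
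   $$
   \frac1q\sum_t\min(d_{W_t}/y,1)\le\frac1q\sum_t\min(y/d_{Z_t},1). \tag{2}
   $$
   - *Walk branch.* Otherwise let $\hat\rho=q^{-1}\sum_td_{W_t}$, which is $T_2$. Let $\hat\nu$ give each visit $W_t$ a weight proportional to $d_{W_t}$.
5. Return the largest root $T_3$ of
$$
\hat F(z):=\hat\rho\sum_i\hat\nu_i\frac{z}{z^2-d_i}=1 .
$$

The algorithm makes at most $4q+t_0$ list queries. Its *walk-only version* omits steps 2 and 3 and always takes the walk branch. That version needs only $q+t_0$ step queries.

## 3 Theoretical results on approximation errors

We write "whp" for "with probability $1-o(1)$". We use two standard tools, both under (A1) and (A2).

The first is Bernstein's inequality. If $Y$ is a sum of independent variables in $[0,K]$, then with probability at least $1-2n^{-3}$,

$$
|Y-EY|\le\sqrt{6K\,EY\log n}+2K\log n. \tag{3}
$$

The right side is $o(M)$ whenever $EY=O(M)$ and $K\log n=o(M)$. We have $Ed_i=\delta_i(1-\pi_i)$ and $\pi_i\le\mu^{-1/2}\le n^{-1/2}$. Hence whp

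$$
d_i=(1+o(1))\delta_i\quad\text{uniformly in }i. \tag{4}
$$

In particular $T_1=(1+o(1))\rho$, and the stationary distribution of the walk is $\hat\pi_i=(1+o(1))\pi_i$.

The second tool is the normalized Laplacian bound of Chung and Radcliffe (2011), which DS also use. When $\delta_{\min}/\log n\to\infty$, it shows that whp all eigenvalues of the transition matrix $Q$, apart from a simple eigenvalue 1, have modulus $o(1)$. Since $\hat\pi_{\min}\ge n^{-2}$, spectral expansion gives

$$
Q^k(x,y)=(1+o(1))\hat\pi_y\quad\text{uniformly in }x,y\text{ and }k\ge t_0. \tag{5}
$$

We may therefore treat $W_1,\dots,W_q$ as stationary, at a cost of $o(1)$ in probability. For the stationary walk on such a graph, the same expansion gives

$$
\operatorname{Var}\Big(\frac1q\sum_tf_{W_t}\Big)\le\frac3q\sum_i\hat\pi_if_i^2. \tag{6}
$$

### 3.1 Lower bounds

Each lower bound compares the *null model* $G(n,p)$ with an *alternative* that contains randomly placed hubs. Write $D=np$. In each case $D\ge\ell$ and $cD\ge1$, so the null model lies in $\mathcal C(c)$. By (4), it has $\lambda(A)=(1+o(1))D$ whp.

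Suppose that the transcripts under the two models are at total variation distance $o(1)$. Suppose also that whp the alternative lies in $\mathcal C(c)$ and has $\lambda(A)\ge(1+\eta)K^2D$ for some fixed $\eta>0$. No output is within a factor $K$ of both spectral radii, so the two success probabilities sum to at most $1+o(1)$. Some weight vector in $\mathcal C(c)$ must then satisfy

$$
P\big[K^{-1}\le T/\lambda(A)\le K\big]\le\tfrac12+o(1). \tag{7}
$$

**Theorem 1.** *Let $n^{-o(1)}\le c\le1$. For every algorithm making $q=o(q_{\rm list})$ list queries, some weight vector in $\mathcal C(c)$ satisfies (7) with $K=n^{1/15}$.*

*Proof.* Set

$$
h=q_{\rm list}/c,\qquad\alpha=h/n,\qquad r=ch^2/(2n),\qquad p=r^2 .
$$

Then $h=n^{2/7+o(1)}$ and $D=n^{1/7+o(1)}$, and direct substitution gives

$$
\frac\alpha r=\frac2{q_{\rm list}},\qquad D\alpha=\frac1{4q_{\rm list}^2},\qquad n\alpha^2=n^{-3/7+o(1)}. \tag{8}
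$$

In the alternative, each node is independently a hub with probability $\alpha$. Hubs have $v_i=1$ and the other nodes have $v_i=r$. Whp the number of hubs lies in $[0.9h,1.1h]$. In that case (1) gives

$$
\rho\ge0.9h,\qquad\delta_{\min}\ge D,\qquad\delta_{\max}\le nr+1.1h\le0.6ch^2<c\rho^2 .
$$

So the weights lie in $\mathcal C(c)$. The hubs form a clique, which gives $\lambda(A)/D\ge n^{1/7-o(1)}\gg K^2$.

To compare transcripts, fix the algorithm's randomness and assume it never repeats a query. Let each query also reveal whether the queried node is a hub. Under the null model the answer is always no. Stop as soon as a hub is queried or an unqueried node has two queried neighbors.

Under the null model, the expected number of unqueried nodes with a queried neighbor is at most $qD$ at every step. Since $p\le\alpha$, the null probability of stopping is at most $q^2Dp\le q^2D\alpha=o(1)$.

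Consider a history of $t$ queries that has not stopped. Each unqueried node $k$ has $s_k\in\{0,1\}$ queried neighbors. The likelihood under the alternative factorizes over the unqueried nodes, so their types are conditionally independent. The posterior probability $\beta_k$ that $k$ is a hub satisfies

$$
\frac{\beta_k}{1-\beta_k}=\frac{\alpha}{1-\alpha}\,r^{-s_k}\Big(\frac{1-r}{1-p}\Big)^{t-s_k}\le2\alpha r^{-s_k}.
$$

We now bound the contribution of the next query $x$ to the divergence $\mathrm{KL}(\text{null}\,\|\,\text{alternative})$. Revealing the type of $x$ contributes $-\log(1-\beta_x)\le2\alpha/r$.

Given that $x$ is not a hub, its edges to the other unqueried nodes are independent. The edge to $k$ has probability $p$ under the null model and $p+\xi_k$ under the alternative, where $\xi_k=\beta_k(r-p)$. Note that $p+\xi_k\le r\le1/2$. Bounding the divergence by the chi-square divergence, this edge contributes at most

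$$
\frac{\xi_k^2}{(p+\xi_k)(1-p-\xi_k)}\le2\min\Big(\frac{\xi_k^2}{p},\,\xi_k\Big)\le
\begin{cases}8\alpha^2,&s_k=0,\\ 4\alpha,&s_k=1.\end{cases}
$$

By the chain rule and (8), the divergence between the stopped transcripts is at most

$$
2q\alpha/r+8qn\alpha^2+4q^2D\alpha=o(1).
$$

By Pinsker's inequality, their total variation distance is $o(1)$. The distance between the full transcripts exceeds this by at most the null probability of stopping. ∎

Without lists, a larger clique can be hidden.

**Theorem 2.** *Let $n^{-o(1)}\le c\le1$ and fix $K\ge1$. For every crawler making $q=o(q_{\rm step})$ step queries, some weight vector in $\mathcal C(c)$ satisfies (7).*

*Proof.* Set $p=q_{\rm step}^{-2}$ and $h=\lceil2K^2D\rceil$. Then $D=n^{1/3+o(1)}$ and $cD^2=n\sqrt p$. Let $r>0$ solve $(n-h)r^2+hr=D$. Then $r\le\sqrt p$, and $r=(1-o(1))\sqrt p$ because $hr=o(D)$ and $h=o(n)$.

In the alternative, $h$ uniformly chosen nodes other than node 1 are hubs with $v_i=1$. The other nodes have $v_i=r$. By (1),

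$$
\delta_{\min}=D,\qquad\delta_{\max}=D/r=(1+o(1))cD^2<ch^2\le c\rho^2 .
$$

So the weights lie in $\mathcal C(c)$, and $\lambda(A)\ge h-1$.

Both models are invariant under relabelings that fix node 1. We may thus fix the hub set under private names, and assign each node a uniform unused public label when it is first returned. The labels then become part of the crawler's own randomness. The construction below applies to both models, with no hubs and $r=\sqrt p$ in the null model.

*An ideal experiment.* Draw independent sets $L_1,\dots,L_{q+1}$, each containing every node $y$ independently with probability $rv_y$. Arrange each set in slots in uniformly random order. Node 1 is the first discovered node. The neighbors of the $j$th discovered node are declared to be its parent, if it has one, and the slots of $L_j$. A query that selects an unopened slot discovers a new node.

The ideal transcript depends only on the sizes $|L_j|$ and on independent randomness. A sum of independent Bernoulli$(p_y)$ variables is within total variation distance $\sum p_y^2/\sum p_y$ of the Poisson law with the same mean (Barbour and Hall, 1984). In both models $E|L_j|=D$, and this distance is at most $r^2\rho/D=O(p)$. The two ideal transcripts are therefore within distance $O(qp)$.

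*Coupling with the graph.* Identify each discovered node with the occupant of its slot. Use $L_j$ to decide the edges from the $j$th discovered node to the undiscovered nodes. This generates the correct graph law and reproduces the ideal transcript until one of the following failures occurs:

- (i) $L_j$ contains one of the first $j$ discovered nodes;
- (ii) a newly discovered node is a hub;
- (iii) a newly discovered non-hub lies in an earlier list other than its parent's.

The set $L_j$ is independent of the first $j$ discovered nodes, which are non-hubs if no failure has occurred. So a first failure of type (i) has probability at most $(q+1)^2p$.

For the other two types, condition on all the sizes and on the independent randomness. This determines which slots are opened, and it leaves the lists independent. By symmetry, a given non-hub occupies a given slot with probability at most $1/(n-h)$. Summing over lists and averaging over the sizes, type (iii) has probability at most $q(q+1)D/(n-h)=O(q^2p)$.

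For type (ii), let $w_y=rv_y/(1-rv_y)$. Given $|L_j|=k$, the probability that $y\in L_j$ is proportional to $w_y\,e_{k-1}(w_{-y})$. Here $e_{k-1}$ is the elementary symmetric polynomial, and $w_{-y}$ omits the coordinate $y$. The second factor is no larger for a hub than for a non-hub, and the first factor is at most $2/r$ times larger. So a given slot holds a hub with probability at most $2h/(r(n-h))=O(\sqrt p)$.

The total error is $O(q\sqrt p+q^2p)=o(1)$. ∎

Once $c$ exceeds one, a single star can raise the spectral radius while leaving $\rho$ essentially unchanged.

**Theorem 3.** *Fix $c>1$ and $1<K<c^{1/4}$. For every algorithm making $q=o(n/\ell^2)$ list queries, some weight vector in $\mathcal C(c)$ satisfies (7).*

*Proof.* Take $D=\ell$ and fix $c'\in(K^4,c)$. In the alternative, one uniformly chosen node $y$ has $v_y=c'D\sqrt p$, and the others have $v_i=\sqrt p$. By (1), $\delta_{\min}\ge D$, $\rho\ge D$ and $\delta_y=(1+o(1))c'D^2$. So the weights lie in $\mathcal C(c)$. Whp $\lambda(A)\ge\sqrt{d_y}\ge(1-o(1))\sqrt{c'}D$.

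The alternative arises from the null graph by adding each edge at $y$ independently, with probability at most $v_y\sqrt p=c'D^2/n$. The run on the null graph is independent of $y$ and of these additions. The two runs agree unless the null run queries $y$ or an endpoint of an added edge. This has probability at most $q(1+c'D^2)/n=o(1)$. ∎

A list query can simulate a step query, so Theorem 3 applies to both query types. It remains to match Theorems 1 and 2.

### 3.2 Convergence of $\lambda(A)$

The theorem of Chung, Lu and Vu does not cover all $c\le1$, so we first identify the quantity to be estimated. For $z>\sqrt{\delta_{\max}}$, define

$$
F(z)=\rho\sum_i\nu_i\frac{z}{z^2-\delta_i}.
$$

This function decreases from $\infty$ to $0$. Let $z_*$ be the root of $F(z)=1$. Since $\rho/z\le F(z)\le\rho z/(z^2-\delta_{\max})$,

$$
\max\big(\rho,\sqrt{\delta_{\max}}\big)\le z_*\le\tfrac12\Big(\rho+\sqrt{\rho^2+4\delta_{\max}}\Big). \tag{9}
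$$

The equation $F(z)=1$ is suggested by the resolvent calculation of Nadakuditi and Newman (2013), on replacing their function $h(z)$ by $1/z$. We justify it by constructing an approximate Perron vector.

**Theorem 4.** *Under (A1) and (A2) alone, $\lambda(A)/z_*\to1$ in probability.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Consider any deterministic $z\ge\rho/2$ with $z^2\ge(1+\epsilon)\delta_{\max}$, and note that $z/\log n\to\infty$. Implied constants may depend on $\epsilon$, and all estimates are uniform over nodes.

Put $b_i=\delta_iz/(z^2-\delta_i)$ and $F=F(z)=\sum_i\pi_ib_i$. Then

$$
\delta_i/z\le b_i=O(\delta_i/z)=O(z),\qquad F=O(1),\qquad zb_i=\delta_i+\delta_ib_i/z .
$$

By (A1), we also have $\pi_ib_i=O(1/z)=o(1)$.

Let $\theta=z^{3/2}\sqrt{\log n}$, so that $z\log n\ll\theta\ll z^2$. Let $H=\{i:\delta_i>\theta\}$, and let $L$ be its complement. Then $\pi(H)\le\rho/\theta=o(1)$, and $b_i=(1+o(1))\delta_i/z$ on $L$. Split $F=F_H+F_L$ according to these sets. Similarly split $(Ab)_j=B_j^H+B_j^L$ according to the set containing each neighbor of $j$. Define

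$$
x_j=b_j\quad(j\in H),\qquad x_j=(Ab)_j/z\quad(j\in L).
$$

Expanding $x_k$ for the neighbors $k\in L$ of $j$ gives

$$
(Ax)_j=B_j^H+\frac{|N(j)\cap L|\,b_j}{z}+Y_j,\qquad
Y_j=\frac1z\sum_{k\in N(j)\cap L}\ \sum_{l\ne j}A_{kl}b_l. \tag{10}
$$

By (3) and a union bound, the following three estimates hold whp.

- For every $j$, $|N(j)\cap L|=(1+o(1))\delta_j$.
- For $j\in H$, $B_j^H=\delta_jF_H+o(\delta_j)$ and $B_j^L=\delta_jF_L+o(\delta_j)$. Here the summands are $O(z)$, and $z\log n=o(\delta_j)$.
- For every $j$, $Y_j=FB_j^L+o(B_j^L+\delta_j)$. Indeed, given $N(j)$, the variable $Y_j$ is a sum of independent $O(1)$ terms indexed by the unordered pairs avoiding $j$. Its conditional mean is
$$
\sum_{k\in N(j)\cap L}\frac{\delta_k}{z}(F-\pi_jb_j-\pi_kb_k)=(F+o(1))B_j^L .
$$

The middle term of (10) is $o(\delta_j)$ on $L$, and $\delta_jb_j/z+o(\delta_j)$ on $H$. Using $F_H+FF_L-1=(F-1)(1+F_L)$, we obtain

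$$
(Ax)_j-zx_j=o(zx_j+\delta_j)+(F-1)\times
\begin{cases}B_j^L,&j\in L,\\ (1+F_L)\delta_j,&j\in H.\end{cases} \tag{11}
$$

The same estimates give $Ab\le Czx$ entrywise, for a constant $C=C(\epsilon)\ge1$. Fix $0<\gamma<1/(4C)$.

*Upper bound.* Take $z=(1+\epsilon)z_*$, so that $F\le1$. The vector $y=x+\gamma b$ is positive and satisfies $\delta_j\le zy_j/\gamma$. By (11), $Ay\le(1+C\gamma+o(1))zy$. Since $A$ is nonnegative, it follows that $\lambda(A)\le(1+C\gamma+o(1))z$.

*Lower bound.* Take $z=(1-\epsilon)z_*$. If $z^2<(1+\epsilon)\delta_{\max}$, then $\lambda(A)\ge\sqrt{d_{\max}}\ge(1-o(1))z/\sqrt{1+\epsilon}$.

Otherwise (11) applies with $F\ge1$. Let $y=(x-\gamma b)_+$. Wherever $y_j>0$ we have $\delta_j\le zx_j/\gamma$, and hence

$$
(Ay)_j\ge(Ax)_j-\gamma(Ab)_j\ge(1-C\gamma-o(1))zy_j .
$$

The Rayleigh quotient gives $\lambda(A)\ge(1-C\gamma-o(1))z$, provided $y\ne0$.

If $H$ is nonempty, then $y\neq0$ is clear. If $H$ is empty, let $j$ have maximum weight. The summands of $(Ab)_j$ are at most $b_j\le2\delta_j/z$, and its mean is $(F-o(1))\delta_j$. By (3), whp $x_j\ge\delta_j/(2z)\ge b_j/4$, so $y_j>0$.

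Letting first $\gamma$ and then $\epsilon$ tend to zero completes the proof. ∎

### 3.3 Convergence of $T_3(A)$

In this subsection, $n^{-o(1)}\le c\le1$ and the weights lie in $\mathcal C(c)$. Call the pair $(\hat\rho,\hat\nu)$ *accurate* if

$$
\hat\rho/\rho\to1\qquad\text{and}\qquad\sum_i(\hat\nu_i-\nu_i)g_i\to0
$$

in probability, for every deterministic sequence of vectors $g\in[1,2]^n$. By rescaling, the second limit then holds for all uniformly bounded $g$. We first show that accuracy is enough.

**Lemma 5.** *If $(\hat\rho,\hat\nu)$ is accurate, then $T_3/\lambda(A)\to1$ in probability.*

*Proof.* Fix $\epsilon\in(0,1/2)$ and a deterministic $z\ge(1+\epsilon)\rho$. Since $\delta_{\max}\le\rho^2$, the numbers $z^2/(z^2-\delta_i)$ are uniformly bounded. By (4), they change by a factor $1+o(1)$ when $d_i$ replaces $\delta_i$. Thus $\hat F(z)/F(z)\to1$ in probability. Moreover, whp $z$ lies above all poles of $\hat F$, where $\hat F$ is decreasing.

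The function $zF(z)$ is decreasing, so $F((1+\epsilon)z_*)\le1/(1+\epsilon)$. Hence whp $T_3\le(1+\epsilon)z_*$.

Now let $z=(1-\epsilon)z_*$. If $z\ge(1+\epsilon)\rho$, then $F(z)\ge1/(1-\epsilon)$, and whp $T_3\ge z$. Otherwise, whp $T_3\ge\hat\rho\ge(1-o(1))z/(1+\epsilon)$. Theorem 4 completes the proof. ∎

Next we treat the two branches of the algorithm.

**Lemma 6.** *Suppose that $\nu\{i:\delta_i>\tau\}\to0$ for some $\tau=o(q\rho)$. Then the pair defined in the walk branch is accurate.*

*Proof.* Condition on a graph satisfying (4)–(6). Split $q^{-1}\sum_td_{W_t}g_{W_t}$ according to whether $\delta_{W_t}\le\tau$. The part with $\delta_{W_t}\le\tau$ has mean $\rho\sum_i\nu_ig_i+o(\rho)$. By (6), its variance is $O(\tau\rho/q)=o(\rho^2)$. The other part is nonnegative and has mean $o(\rho)$. Apply the inequalities of Chebyshev and Markov, once for $g$ and once for the all-ones vector. ∎

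**Lemma 7.** *Suppose that $\delta_{\max}\ge n^{0.55}/2$ and $q\ge n^{0.26}$. Then whp every two nodes of degree at least $n^{0.55}$ have a common neighbor. Moreover, the limits defining accuracy hold on the event that the hub branch is taken.*

*Proof.* Let $m(y)=\sum_i\pi_i\min(\delta_i,y)$. Nodes of weight below $\bar\delta/2$ have $\pi$-mass at most $1/2$, so $m(\rho)\ge\bar\delta/4$. Also $\min(\delta_i,\rho)\ge\delta_i\rho/\delta_{\max}$, so $m(\rho)\ge\rho^2/\delta_{\max}$. Combine these bounds with (A1) and $\rho\ge\sqrt{\delta_{\max}}$. For large $n$,

$$
\Big(\frac{m(\rho)}\rho\Big)^3\ge\frac{\bar\delta}{4\rho}\cdot\frac{\rho^2}{\delta_{\max}^2}\ge\frac{\rho}{4n}\ge n^{-3/4}. \tag{12}
$$

Fix $\epsilon\in(0,1/2)$ and $y=(1\pm\epsilon)\rho$, so that $m(y)\ge m(\rho)/2$. Let $f$ be one of the vectors $f_k=1$, $f_k=g_k$ and $f_k=\min(y/\delta_k,1)$. In the last case, $\rho\sum_k\nu_kf_k=m(y)$. In every case, $\rho\sum_k\nu_kf_k\ge\bar\delta/8\to\infty$.

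By (A1), $\rho\nu_k\le1$ for all $k$. So for distinct nodes $u,u'$,

$$
E\sum_{k\in N(u)\cap N(u')}f_k=\frac{\delta_u\delta_{u'}}{\mu}\Big(\rho\sum_k\nu_kf_k-O(1)\Big)\ge(1-o(1))\frac{\delta_u\delta_{u'}}{8n}.
$$

This is $\Omega(n^{0.1})$ if both weights are at least $n^{0.55}/2$. The contributions of different $k$ are independent. By (3), whp every such pair has common neighbors, and the average of $f$ over them is $(1+o(1))\sum_k\nu_kf_k$. This holds for all such pairs at once, so by (4) it covers whichever pair the algorithm selects.

Taking $f=g$ and applying Chebyshev's inequality to the $Z_t$ proves the claim for $\hat\nu$.

For $\hat\rho$, the right side of (2) has conditional mean $(1+o(1))m(y)/\rho$. Given the graph, the left side has mean $(1+o(1))m(y)/y$. Both are averages of terms in $[0,1]$. By (6) and (12), each has relative variance $O(n^{1/4}/q)=o(1)$. Whp the ratio of the left side to the right side is therefore $(1+o(1))\rho/y$. The left side is nonincreasing in $y$ and the right side is nondecreasing, so $(1-\epsilon)\rho\le\hat\rho\le(1+\epsilon)\rho$. ∎

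It remains to show that the hub branch is taken whenever the walk branch might fail. This is where the exponent $2/7$ enters.

**Lemma 8.** *Suppose that $q/q_{\rm list}\to\infty$ and $q\le n^{0.3}$. Let $\gamma=(q_{\rm list}/q)^{1/4}$ and $R=\{i:\delta_i>q_{\rm list}\,\rho\}$. If $\nu(R)\ge\gamma$, then whp steps 1–3 query two distinct nodes of degree at least $n^{0.55}$.*

*Proof.* Since $R$ is nonempty, (A3) gives $\rho>q_{\rm list}/c$. Every node of $R$ thus has weight at least $n^{4/7-o(1)}$. By (4), it suffices to query two nodes of $R$. By (A1),

$$
\mu\rho\ge\delta_{\max}^2\rho\ge q_{\rm list}^2\,\rho^3\ge q_{\rm list}^5/c^3=n^2/q_{\rm list}^2. \tag{13}
$$

*The sets $S_1$ and $S_2$ have large weight.* Call $t$ good if $\delta_{X_t}\ge\gamma\bar\delta$ and $X_t$ differs from every position of the walk and from every other $X_s$. Fix a graph satisfying (4) and (5). The law of $X_t$ is $(1+o(1))\pi$, so the first requirement fails with probability at most $(1+o(1))\gamma=o(1)$.

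A coincidence between $X_t$ and a given walk position, or another $X_s$, has probability at most $\max_{x,y}Q^k(x,y)$. Here $k\ge1$ is the time difference or one more than it, and each value of $k$ arises at most four times. This maximum is always at most $1/d_{\min}$, and it is $O(n^{-1/2})$ for $k\ge t_0$. So the second requirement fails with probability at most $4t_0/d_{\min}+O(qn^{-1/2})=o(1)$.

By Markov's inequality, whp at most $q/4$ indices are not good. In that case

$$
V_j:=\sum_{x\in S_j}\delta_x\ge\gamma q\bar\delta/4\qquad(j=1,2). \tag{14}
$$

*Common neighbors expose $R$.* We now drop the conditioning on the graph. Condition only on the history up to the choice of $S_1$ and $S_2$, before they are queried, and assume it satisfies (14). The pairs between $S_1\cup S_2$ and $U$ have not been examined, so they retain their independent Bernoulli laws.

If two nodes of $R$ lie outside $U$, we are done. Otherwise, since $\nu_k\le1/\rho=o(\gamma)$, the set $R\cap U$ contains two disjoint sets $J_1,J_2$, each of $\nu$-mass at least $\gamma/4$.

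The variables $M_k$ are independent. Each is a product of two independent Bernoulli sums with means $V_1\pi_k$ and $V_2\pi_k$. With $\Lambda=V_1V_2\rho/\mu$, we get

$$
EM_k=\Lambda\nu_k,\qquad\operatorname{Var}M_k\le\Lambda\nu_k\big(1+(V_1+V_2)\pi_k\big).
$$

By (13) and (14), $\Lambda\ge\gamma^2q^2\mu\rho/(16n^2)\ge\gamma^{-6}/16$. By (A3) and (A1), $\delta_{\max}/\rho\le\sqrt{\delta_{\max}}\le\mu^{1/4}\le n^{1/4}\bar\delta$. The relative variance of $\sum_{k\in J_j}M_k$ is thus at most

$$
\frac4\gamma\Big(\frac1\Lambda+\frac{\delta_{\max}}\rho\Big(\frac1{V_1}+\frac1{V_2}\Big)\Big)\le64\gamma^5+\frac{32n^{1/4}}{\gamma^2q}=o(1),
$$

where we used $\gamma^2q\ge q_{\rm list}$.

So whp $\sum_{k\in J_j}M_k\ge\Lambda\gamma/8$ for $j=1,2$. By Markov's inequality, whp $\sum_{k\in U}M_k\le\Lambda/\gamma$. Each draw in step 3 then lands in $J_j$ with probability at least $\gamma^2/8$. Since $\gamma^2q\to\infty$, both sets are hit whp. ∎

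**Theorem 9.** *Let $n^{-o(1)}\le c\le1$.*

*(a) If $q/q_{\rm list}\to\infty$ and $q\le n^{0.3}$, then Algorithm 1 is consistent on $\mathcal C(c)$.*

*(b) If $q/q_{\rm step}\to\infty$, then its walk-only version is consistent on $\mathcal C(c)$.*

*Proof.* (a) Passing to subsequences, we may assume that each of the conditions $\delta_{\max}\ge n^{0.55}/2$ and $\nu(R)\ge\gamma$ holds for all $n$ or for none.

If $\delta_{\max}<n^{0.55}/2$, then by (4) the hub branch is whp not taken. Otherwise Lemma 7 shows that it is accurate when taken. If $\nu(R)\ge\gamma$, then by Lemmas 7 and 8 the walk branch is whp not taken. Otherwise Lemma 6, with $\tau=q_{\rm list}\,\rho$, shows that it is accurate. In all cases Lemma 5 applies.

(b) By (A3), $\delta_{\max}/\rho\le c\rho$. By (A1) and $\mu\le n\rho$, we have $(\delta_{\max}/\rho)^2\le n/\rho$. Multiplying these gives $\delta_{\max}\le q_{\rm step}\,\rho$. Apply Lemma 6 with $\tau=q_{\rm step}\,\rho$, and then Lemma 5. ∎

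The condition $q\le n^{0.3}$ is harmless, since a larger budget can be left unused. Theorem 9 therefore matches Theorems 1 and 2, with no logarithmic gap.

## 4 An extremal example

The correction in step 5 of Algorithm 1 cannot be omitted. Fix $c\in(0,1]$. Give $h=\lceil n^{2/7}\rceil$ nodes the value $v_i=1$, and give the others $v_i=(ch^2-h)/(n-h)$. By (1),

$$
\delta_{\max}=ch^2,\qquad\delta_{\min}=\Theta(n^{1/7}),\qquad h\le\rho=h+O(n^{1/7}).
$$

So the weights lie in $\mathcal C(c)$. The hubs alone give $F(z)\ge hz/(z^2-ch^2)$, and hence $z_*\ge h(1+\sqrt{1+4c})/2$. This matches the upper bound in (9) asymptotically. Theorem 4 and the relation $T_1=(1+o(1))\rho$ now give the following.

**Corollary 10.** *For $c\le1$ and weights in $\mathcal C(c)$, whp*

$$
1-o(1)\le\frac{\lambda(A)}{T_1}\le\frac{1+\sqrt{1+4c}}2+o(1).
$$

*The upper bound is attained for every fixed $c\in(0,1]$. In particular, $T_1$ is consistent on $\mathcal C(c)$ if and only if $c\to0$.*

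Thus, under (A1) and (A2), the factor $\log n$ in the spectral assumption of DS can be replaced by any sequence tending to infinity, but not by a constant. A longer walk does not help $T_2$, because $T_2$ converges to $T_1$.

At $c=1$ the ratio in the example is $(1+\sqrt5)/2$. The common approximation $\lambda(A)\approx\max(\rho,\sqrt{\delta_{\max}})$ fails there by the same factor. By (9), this is its worst asymptotic error under (A1) and (A2).

## 5 Discussion

We have determined how far the sample size and the degree cap of DS can be improved. Under their assumptions, Lemma 6 and Corollary 10 show that $T_2$ itself attains the optimal threshold for step queries. Reading neighbor lists lowers the exponent from $1/3$ to $2/7$, and no algorithm using list queries can lower it further. Their estimators remain valid while $\delta_{\max}=o(\rho^2)$, and the corrected estimator remains valid up to $\delta_{\max}=\rho^2$. Any larger constant in the cap forces a consistent estimator to make nearly linearly many queries.

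These are asymptotic worst-case statements. Particular weight sequences can be much easier, and we make no claim about performance on real contact networks. We have not determined the optimal dependence on a shrinking error tolerance. All our upper bounds use the minimum degree condition (A2), so networks of bounded average degree remain open. It would also be useful to find the threshold when a list query reveals the degrees of the neighbors as well as their labels.
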